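\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\newcommand{\pf}[1]{\bigskip\noindent\textbf{#1}\par\smallskip}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\title{\Large Degenerate alternatives for measures of dependence\\ and the limits of Wilks' theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Standard confidence intervals for a measure of dependence presume that its asymptotic variance stays away from zero when the measure does. We show that this fails for a large class of measures. Suppose that a measure is small exactly near independence, in a weak sense, and has a uniformly asymptotically linear estimator. Then it has infinitely many positive \emph{critical levels}: values approached by smooth positive densities whose asymptotic variance tends to zero. For $U$-statistics with a continuous kernel on a compact space, or with a rank kernel, these levels are attained by degenerate laws. Wilks' theorem for the jackknife empirical likelihood (JEL) then holds uniformly near a level if and only if that level is not critical.

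For the Blum--Kiefer--Rosenblatt and Bergsma--Dassios coefficients, Wilks' theorem holds at every dependent positive density, yet the critical levels become dense, on the logarithmic scale, near zero. For the categorical Gini correlation with two classes, every value in $(0,1)$ is taken at a degenerate law, and near each such law JEL coverage can tend to zero under uniformly sub-Gaussian densities. For its rank version, the positive values taken at degenerate laws are exactly $1/(2j^2)$, $j\ge1$.
\end{abstract}

\noindent{\bf Keywords:} Categorical Gini correlation; Degenerate $U$-statistic; Jackknife empirical likelihood; Rank correlation; Wilks' theorem.

\vskip.2cm
\noindent\textit{MSC 2020 subject classification}: 62H20, 62G20, 62G15

\section{Introduction}

Let $X$ be a numerical variable in $\mathbb{R}^d$ with distribution $F$. Let $Y$ be a label that takes the value $k$ with probability $p_k$, and write $F_k$ for the distribution of $X$ in class $k$. With $\Delta$ and $\Delta_k$ the Gini mean differences $\E\|X_1-X_2\|$ of $F$ and $F_k$, the categorical Gini correlation of Dang \emph{et al.} \cite{Dang} is
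\[
\rho_g(X,Y)=1-\frac{\sum_k p_k\Delta_k}{\Delta}.
\]
It vanishes exactly under independence, a property that we call \emph{consistency}. Hewage and Sang \cite{HS} built confidence intervals for $\rho_g$ from the jackknife empirical likelihood (JEL) of Jing, Yuan and Zhou \cite{JYZ}. The central step in the proof of their Wilks' theorem is the assertion that the first-order projection of the estimator vanishes only if $\rho_g=0$.

The same step is needed for other consistent measures. Examples are the distance covariance \cite{SRB}, the Hilbert--Schmidt independence criterion (HSIC) \cite{GBSS}, the coefficient $R$ of Blum, Kiefer and Rosenblatt \cite{BKR}, and the coefficient $\tau^*$ of Bergsma and Dassios \cite{BD}. Independence minimizes each of them and is therefore a degenerate case, as is any law that maximizes them. One would like the list of degenerate cases to end there, so that normal or chi-square calibration applies at all intermediate strengths of dependence.

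Earlier work either checks nondegeneracy for one measure or takes degeneracy as given. Nandy, Weihs and Drton \cite{NWD} showed that the variance for $\tau^*$ is positive for a class of densities that includes the dependent bivariate normal laws. Chen and Fang \cite{CF} and Bei and Navjeevan \cite{BN} studied inference at a point of first-order degeneracy. Matsushita and Otsu \cite{MO} showed that JEL loses its chi-square limit when the second-order term is not negligible.

In this paper we ask whether degenerate alternatives can be avoided by a good choice of measure. Under general conditions they cannot. Our main result, Theorem \ref{main}, concerns any measure that is small exactly near independence, in the sense of conditions C1 and C2 below, and that has a uniformly asymptotically linear estimator. It produces infinitely many positive levels at which the asymptotic variance is arbitrarily small over smooth positive densities. No formula, symmetry or convexity is assumed. For $U$-statistics with continuous or rank kernels, Theorem \ref{wilks} shows that these are precisely the levels at which Wilks' theorem fails to hold uniformly. We then study the exceptional levels of $R$, $\tau^*$ and $\rho_g$. In particular, Theorem 2.1 of \cite{HS}, as stated, has a two-class counterexample at every value in $(0,1)$.

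The proofs draw on the mountain pass principle \cite{AR}, shuffles of the comonotone copula \cite{MST}, and Roth's orthogonal function method \cite{Roth}. The coverage bounds use changes of measure of the kind introduced by Bahadur and Savage \cite{BS}.

Section \ref{sec:gen} contains the general results. Section \ref{sec:rank} treats rank correlations, and Section \ref{sec:gini} returns to the categorical Gini correlation. Section \ref{sec:conc} lists what remains open. All proofs are in the Appendix.

\section{Critical levels and Wilks' theorem}\label{sec:gen}

\subsection{Measures of dependence}

Let $Z_1,\dots,Z_n$ be independent copies of $Z=(X,Y)$. In this section $X\in[0,1]^d$, and $Y$ is either categorical, with values $1,\dots,K$ and $K\ge2$, or numerical, with values in $[0,1]$. Densities refer to Lebesgue measure in the numerical coordinates and counting measure in the label. Let $\cD$ be the set of laws with a bounded density, and $\cS\subset\cD$ the set of laws whose density is smooth and strictly positive. Put
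\[
\kappa(P)=\sup\big\{|P(X\in A,Y\in B)-P(X\in A)P(Y\in B)|:\ A\text{ convex},\ B\text{ Borel}\big\}.
\]
For a functional $\rho\ge0$ on a class $\mathcal P\subset\cD$, consider the following conditions, in which $P_j$ is any sequence in $\mathcal P$.
\begin{description}
\item \textbf{C}1. If $\kappa(P_j)\to0$, then $\rho(P_j)\to0$.
\item \textbf{C}2. If $\rho(P_j)\to0$, then $\mathrm{Cov}_{P_j}(f(X),g(Y))\to0$ for all continuous $f$ and $g$.
\item \textbf{C}3. There are symmetric statistics $T_n$, each of them bounded, and mean-zero functions $\psi_P\in L^2(P)$ such that
\[
\epsilon_n^2:=\sup_{P\in\mathcal P}\E_P\Big[\sqrt n\,\{T_n-\rho(P)\}-\frac1{\sqrt n}\sum_{i=1}^n\psi_P(Z_i)\Big]^2\longrightarrow0 .
\]
\end{description}
Conditions C1 and C2 are a uniform version of consistency. Under C3 the asymptotic variance of $T_n$ is $\sigma^2(P)=\E_P\psi_P^2(Z)$.

\begin{definition}
A number $c$ is a \emph{critical level} if $\rho(P_j)\to c$ and $\sigma(P_j)\to0$ for some sequence $P_j\in\cS$. The set of critical levels is denoted by $\Sigma$.
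\end{definition}

Correlation coefficients are often ill behaved when a marginal distribution collapses to a point. To include them, let $\cD_{p,v}$ be the set of laws in $\cD$ with class probabilities $p=(p_1,\dots,p_K)$ and with $\Delta\ge v$.

\begin{theorem}\label{main}
\begin{enumerate}
\item[(a)] If \textbf{C}1--\textbf{C}3 hold on $\cD$, then $\Sigma$ contains a sequence of positive numbers that decreases to zero.
\item[(b)] Let $Y$ be categorical and fix $p$ with all $p_k>0$. Suppose that \textbf{C}1--\textbf{C}3 hold on $\cD_{p,v}$ for every $v>0$, with $\psi_P$ not depending on $v$. Then for every $\varepsilon>0$ there are $c\in(0,\varepsilon)$, $v>0$ and $P_j\in\cS\cap\cD_{p,v}$ such that
\[
\rho(P_j)\to c,\qquad \E_{P_j}\mathrm{Var}_{P_j}\{\psi_{P_j}(Z)\mid Y\}\to0 .
\]
\end{enumerate}
\end{theorem}

The variance in (b) is the one that applies when the class sizes are fixed. Part (b) covers $\rho_g$, which on $\cD_{p,v}$ is a ratio of two means of continuous kernels with denominator at least $v$.

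Some condition such as C1 is needed in (a). For two classes, $p_1$ times the energy distance between $F_1$ and $F_2$ has positive variance under every alternative, simply because $p_1$ must be estimated. This measure violates C1 as $p_1\to1$. Part (b) shows that the device is of no help once we condition on the labels.

\subsection{JEL at a critical level}

Let $h$ be a bounded symmetric kernel of degree $m$, let $\theta(P)=\int h\,dP^m$, and let $U_n$ be the corresponding $U$-statistic. By Hoeffding's projection \cite{Ha}, C3 holds with
\[
\psi_P(z)=m\{\E_P h(z,Z_2,\dots,Z_m)-\theta(P)\}.
\]
We call $P$ \emph{degenerate} if $\sigma(P)=0$. Equivalently, $t\mapsto\theta((1+t\varphi)P)$ has derivative zero at $t=0$ for every bounded $\varphi$ with mean zero. We use the second form as the definition for other functionals. We work in either of two settings, each with its own model $\cM$.
\begin{description}
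\item \textbf{Continuous kernels.} The kernel is continuous, and $\cM$ is the set of all laws.
\item \textbf{Rank kernels.} Here $d=1$, the kernel depends on each numerical coordinate only through the ranks, and $\cM$ is the set of laws whose numerical marginals have no atoms.
\end{description}
In both settings consistency means that $\theta\ge0$ on $\cM$, with equality exactly under independence.

\begin{corollary}\label{cor}
Let $h$ be a consistent continuous or rank kernel. Then \textbf{C}1--\textbf{C}3 hold on $\cD$, the set $\Sigma$ is compact, and
\[
\Sigma=\{\theta(P):P\in\cM\text{ is degenerate}\}.
\]
Hence there are degenerate dependent laws with arbitrarily small $\theta$. For a continuous kernel, $\Sigma=[0,\max\theta]$.
\end{corollary}

The last assertion applies to the distance covariance and to HSIC with Gaussian kernels. The rank case shows that ties are not the cause of the phenomenon.

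Let $\hat V_i=nU_n-(n-1)U_{n-1}^{(-i)}$ be the jackknife pseudo-values. The JEL statistic at the true value is
\[
\ell_n=-2\log\max\Big\{\prod_{i=1}^n n\pi_i:\ \pi_i\ge0,\ \sum_i\pi_i=1,\ \sum_i\pi_i\hat V_i=\theta(P)\Big\},
\]
with $\ell_n=\infty$ when the constraints cannot be met. The JEL interval covers $\theta(P)$ when $\ell_n\le\chi^2_{1,1-\alpha}$.

\begin{theorem}\label{wilks}
Let $h$ be a consistent continuous or rank kernel.
\begin{enumerate}
\item[(a)] If $J$ is compact and disjoint from $\Sigma$, then $\ell_n\dto\chi^2_1$ uniformly over $\{P\in\cM:\theta(P)\in J\}$.
\item[(b)] If $c\in\Sigma$, there is $A<\infty$ with the following property. For every $x\ge1$ there are $P_n\in\cS$ such that $\theta(P_n)\to c$ and
\[
\liminf_{n\to\infty}P_n(\ell_n>x)\ge e^{-A\sqrt x}.
\]
\end{enumerate}
\end{theorem}

Since $P(\chi_1^2>x)\le e^{-x/2}$, the JEL interval undercovers near each critical level for all sufficiently small $\alpha$. Thus no consistent continuous or rank kernel has a Wilks' theorem that is uniform on all compact subintervals of $(0,\varepsilon)$, however small $\varepsilon$ is.

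\section{Rank correlations}\label{sec:rank}

Let both variables be real and continuous, so that a law may be identified with its copula. Write $\Pi$ for the independence copula, $H$ for the joint distribution function, and $F$, $G$ for the marginal ones. The coefficients of Hoeffding \cite{Hb} and of Blum, Kiefer and Rosenblatt are
\[
D=\int(H-FG)^2\,dH,\qquad R=\iint(H-FG)^2\,dF\,dG,
\]
and $\tau^*=12D+24R$ \cite{Yan,DHS}. All three have rank kernels. The coefficients $R$ and $\tau^*$ are consistent on all copulas, and $D$ is consistent on the absolutely continuous ones.

At a degenerate law $P$, let $\lambda(P)=(\lambda_1,\lambda_2,\dots)$ be the eigenvalues on $L^2(P)$ of
\[
g_P(z,z')=\tbinom m2\{\E_Ph(z,z',Z_3,\dots,Z_m)-\theta(P)\}.
\]
They will be nonnegative in all cases below. We list them in decreasing order and pad with zeros. For independent standard normal $\xi_k$ and $\lambda\ne0$, put
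\[
\Lambda(\lambda)=\frac{\{\sum_k\lambda_k(\xi_k^2-1)\}^2}{4\sum_k\lambda_k^2\xi_k^2}.
\]

\begin{theorem}\label{rank}
Let $h$ be a consistent rank kernel.
\begin{enumerate}
\item[(a)] There are degenerate copulas $P_N\to\Pi$ with $\theta(P_N)>0$ such that $\lambda(P_N)\to\lambda(\Pi)$ in $\ell^2$. Suppose that $\lambda(\Pi)\ne0$. Then for $P=\Pi$, and for $P=P_N$ with $N$ large and fixed,
\[
n\{U_n-\theta(P)\}\dto\sum_k\lambda_k(P)(\xi_k^2-1),\qquad \ell_n\dto\Lambda(\lambda(P)).
\]
The tail of $\Lambda(\lambda(P_N))$ decays no faster than a power.
\item[(b)] Suppose that $\theta\ge c_0R$ for some $c_0>0$, as holds for $R$ and $\tau^*$. Then there is $C<\infty$ such that, for all small $r>0$, the interval $[\,r,\ r+Cr/\log(1/r)\,]$ contains a critical level.
\end{enumerate}
\end{theorem}

By (a), excluding independence does not remove its limit theory, even pointwise. The limiting JEL coverage under the fixed alternatives $P_N$ converges to the limiting coverage under independence. These alternatives are singular, and the next result shows that for the classical coefficients they cannot be replaced by regular densities.

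\begin{theorem}\label{pos}
Let $\theta=aD+bR$ with $a,b\ge0$ and $a+b>0$, and let $P$ be a dependent law with a density $f$. If $a>0$, assume that for almost every $x$ the set $\{y:f(x,y)>0\}$ is a finite union of intervals, up to a null set. Then $\sigma(P)>0$ and $\ell_n\dto\chi^2_1$.
\end{theorem}

For $R$ and $\tau^*$, Wilks' theorem therefore holds at every dependent law in $\cS$. But given $\eta>0$, it holds uniformly on none of the sets $\{P\in\cS:r\le\theta(P)\le(1+\eta)r\}$ with $r$ sufficiently small.

\section{The categorical Gini correlation}\label{sec:gini}

Take $X\in\mathbb R$ and two classes. For $0<r<1$, let $P_r$ be the law under which $X$ is symmetric, the class is the sign of $X$, and
\[
P_r(|X|=1)=\frac r{1+r},\qquad P_r(|X|=r^2)=\frac1{1+r}.
\]
We consider three intervals from \cite{HS}. The JEL interval uses the pseudo-values of
\[
W_n(\rho)=(1-\rho)U_n-\sum_k\hat p_kU_{n_k},
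\]
where $U_n$ and $U_{n_k}$ are the $U$-estimators of $\Delta$ and $\Delta_k$. As in \cite{HS}, $\hat p_k=n_k/n$ is held fixed when an observation is deleted. The adjusted version \cite{CVA} appends the pseudo-value $-a_nW_n(\rho)$, with $a_n=\max\{1,(\log n)/2\}$. The JV interval is the normal interval around the plug-in estimator, with the jackknife standard error.

\begin{theorem}\label{gini}
Let $0<r<1$.
\begin{enumerate}
\item[(a)] The law $P_r$ is degenerate and $\rho_g(P_r)=r$. For some $c_r>0$ and all $x\ge1$, the JEL statistic at the true value satisfies $\liminf_nP_r(\ell_n>x)\ge c_rx^{-3/2}$.
\item[(b)] There are laws $Q_n\to P_r$ with smooth positive class densities, $\E_{Q_n} e^{X^2}\le3$ and $\rho_g(Q_n)\to r$, under which the coverage of the JEL, adjusted JEL and JV intervals tends to zero at every fixed nominal level.
\end{enumerate}
\end{theorem}

Passing to ranks removes almost all the exceptional values. For continuous $X$, the rank version of $\rho_g$ is
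\[
\rho_g(F(X),Y)=6p_1p_2\,\omega,\qquad\omega=\int(F_1-F_2)^2\,dF .
\]
This is six times the index of Cui, Li and Zhong \cite{CLZ}, and $\omega$ is Lehmann's two-sample discrepancy \cite{Leh}. The related measure $p_1^2p_2^2\,\omega=\int\{P(X\le x,Y=1)-p_1F(x)\}^2dF(x)$ has a consistent rank kernel of degree five.

\begin{theorem}\label{rankgini}
Let $X$ be continuous and $K=2$. A dependent law is degenerate for $6p_1p_2\omega$ if and only if, for some integer $j\ge1$, the two classes are almost surely the events $\{\cos(j\pi F(X))>0\}$ and $\{\cos(j\pi F(X))<0\}$. The value of the measure is then $1/(2j^2)$. The measure $p_1^2p_2^2\omega$ has the same degenerate dependent laws, and its set of critical levels is $\{0\}\cup\{1/(48j^2):j\ge1\}$.
\end{theorem}

So the single sequence in Theorem \ref{main}(a) cannot in general be improved to a larger set.

\section{Conclusions and future work}\label{sec:conc}

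Under C1--C3, nearly degenerate alternatives are forced by consistency itself. Bounding the measure away from zero does not bound its variance away from zero. Our results do not rule out uniformly valid intervals, but such intervals have to allow for degeneracy at positive levels as well as at independence.

Three questions remain open. We do not know whether the critical levels of $R$ or $\tau^*$ fill an interval. We do not know whether the condition on the sections in Theorem \ref{pos} can be removed. Finally, Theorem \ref{wilks}(b) uses an exactly degenerate law, and we have not extended it to every bounded measurable kernel that satisfies C1 and C2.

\section{Appendix}

We begin with two tools.

\medskip\noindent\emph{Reweighting.} Let $|h|\le B$. Suppose that $\varphi\ge-1$ has mean zero under $P$ and that $\|\varphi\|_1\le1$, with norms taken under $P$. Expanding the product measure gives
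\begin{equation}\label{exp}
\Big|\theta((1+\varphi)P)-\theta(P)-\int\psi_P\varphi\,dP\Big|
=\Big|\sum_{k=2}^m\binom mk\int h\prod_{i=1}^k\varphi(z_i)\,dP^m\Big|\le2^mB\|\varphi\|_1^2 .
\end{equation}
Let $\varphi$ be either $\psi_P$ or $\psi_P-\E_P(\psi_P\mid Y)$. Then $|\varphi|\le4mB$ and $\int\psi_P\varphi\,dP=\|\varphi\|_2^2$. For $\gamma=\min\{1/(8mB),\,1/(2^{m+1}B)\}$ we obtain $|\gamma\varphi|\le1/2$ and
\begin{equation}\label{desc}
\theta((1-\gamma\varphi)P)\le\theta(P)-\tfrac\gamma2\|\varphi\|_2^2 .
\end{equation}

\medskip\noindent\emph{Duality.} Let $V_i$ be the pseudo-values, centered at the hypothesized value. The dual form of empirical likelihood \cite{Owen} is
\begin{equation}\label{dual}
\ell_n=2\sup\Big\{\sum_i\log(1+tV_i):\ t\in\mathbb R,\ \min_i(1+tV_i)>0\Big\}.
\end{equation}
So $\ell_n$ is a scale-invariant, lower semicontinuous function of $(V_i)$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,
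\begin{equation}\label{low}
\ell_n\ge2t\sum_iV_i-2t^2\sum_iV_i^2\qquad\text{whenever }\max_i|tV_i|\le1/2 .
\end{equation}
If $\sum V_i$, $\sum V_i^2$ and $1/\sum V_i^2$ are $O_p(1)$, and $\max|V_i|=o_p(1)$, then
\begin{equation}\label{quad}
\ell_n=\Big(\sum_iV_i\Big)^2\Big/\sum_iV_i^2+o_p(1).
\end{equation}
Indeed, the sum in (\ref{dual}) is concave in $t$ and equals $t\sum V_i-\frac12t^2\sum V_i^2+o_p(1)$ uniformly on bounded sets.

For a $U$-statistic, let $A_i$ be the average of $h$ over the $m$-subsets that contain $i$. Then $V_i=\hat V_i-\theta$ satisfies
\begin{equation}\label{pseudo}
V_i=m(A_i-\theta)-(m-1)(U^{(-i)}_{n-1}-\theta),\qquad\sum_iV_i=n(U_n-\theta).
\end{equation}

\pf{Proof of Theorem \ref{main}}

\emph{Step 1: reduction to polynomials.} Regard $T_n$ as a kernel of degree $n$. Let $\theta_n(P)=\E_PT_n$, and let $\psi_{n,P}$ and $\sigma_n(P)$ be the corresponding influence function and standard deviation. The remainder in C3 has mean $\sqrt n(\theta_n-\rho)$ and first-order projection $n^{-1/2}\sum_i(\psi_{n,P}-\psi_P)(Z_i)$. Orthogonal projection does not increase the $L^2$ norm, so uniformly on the class in C3,
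\begin{equation}\label{red}
|\theta_n(P)-\rho(P)|\le\epsilon_n,\qquad\|\psi_{n,P}-\psi_P\|_2\le\epsilon_n .
\end{equation}
For fixed $n$, the map $P\mapsto\psi_{n,P}$ is continuous from total variation to the supremum norm. Hence $\theta_n$ and $\sigma_n$ are continuous in total variation.

\emph{Step 2: interlaced supports.} Put $L=2$ for (a) and $L=K$ for (b). For a positive integer $N$ and $k\le L$, let $E_k$ be the set of $x\in[0,1]^d$ for which the fractional part of $Nx_1$ lies in $[\frac{3k-2}{3L},\frac{3k-1}{3L}]$. These sets are closed and disjoint. Let $B_k=\{k\}$ if $Y$ is categorical, and let $B_1=[0,\frac13]$, $B_2=[\frac23,1]$ otherwise. Let $\mu_k$ and $\nu_k$ be uniform on $E_k$ and $B_k$.

A convex set $A$ meets each line parallel to the first axis in an interval, and along that line each $\mu_k$ gives conditional mass $1/N$ to every period. Thus $|\mu_k(A)-\mu_l(A)|\le2/N$, and every mixture $\sum_ks_k\,\mu_k\otimes\nu_k$ has $\kappa\le2/N$.

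Take $p=(\frac12,\frac12)$ for (a). Let $\mathcal H$ be the set of $P\in\cD$ with $P(E_k\times B_k)=p_k$ for all $k\le L$. Choose a continuous $f$ equal to $1$ on $E_1$ and $0$ on the other $E_k$, and choose $g$ in the same way for the $B_k$. Then $\mathrm{Cov}_P(f(X),g(Y))=p_1(1-p_1)$ on $\mathcal H$. In (b) we also have $\mathcal H\subset\cD_{p,2v}$, where $v=p_1p_2\,\mathrm{dist}(E_1,E_2)$. In both cases C2 gives
\[
\underline c:=\inf_{\mathcal H}\rho>0 .
\]

\emph{Step 3: part (a).} Let $P^s=s\,\mu_1\otimes\nu_1+(1-s)\,\mu_2\otimes\nu_2$ for $0\le s\le1$. Given $\varepsilon>0$, use C1 to choose $N$ such that $\sup_s\rho(P^s)\le\varepsilon$. Fix $n$, and define
\[
\Phi(P)=(1-\gamma\psi_{n,P})P,\qquad M_t=\max_{0\le s\le1}\theta_n(\Phi^tP^s),\quad t=0,1,\dots,
\]
where $\gamma$ is the step size in (\ref{desc}) for the kernel $T_n$. The map $\Phi$ sends $\cD$ into itself, preserves null sets, and is continuous in total variation. By (\ref{desc}) and (\ref{red}), $M_t$ is nonincreasing and $M_0\le\varepsilon+\epsilon_n$.

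Each law $\Phi^tP^s$ is carried by $(E_1\times B_1)\cup(E_2\times B_2)$. Its mass on $E_1\times B_1$ is continuous in $s$, and equals $0$ at $s=0$ and $1$ at $s=1$. So the deformed path meets $\mathcal H$, and $M_t\ge\underline c-\epsilon_n$.

Let $s_t$ attain $M_{t+1}$ and put $Q^{(t)}=\Phi^tP^{s_t}$. By (\ref{desc}),
\[
M_{t+1}+\tfrac\gamma2\sigma_n^2(Q^{(t)})\le\theta_n(Q^{(t)})\le M_t .
\]
As $M_t$ converges, $\sigma_n(Q^{(t)})\to0$. Since $\cS$ is dense in $\cD$ in total variation, there is $Q_n\in\cS$ with
\[
\sigma_n(Q_n)\le1/n,\qquad\underline c-\epsilon_n-1/n\le\theta_n(Q_n)\le\varepsilon+\epsilon_n+1/n .
\]
Now let $n\to\infty$. By (\ref{red}), $\sigma(Q_n)\to0$, and a subsequence of $\rho(Q_n)$ converges to a point of $[\underline c,\varepsilon]$. Since $\varepsilon$ is arbitrary, (a) follows.

\emph{Step 4: part (b).} As $N\to\infty$, the $X$-marginal of $\sum_kp_k\mu_k\otimes\nu_k$ tends to the uniform law, so this mixture eventually lies in $\cD_{p,1/4}$. By C1, we may choose $N$ such that $\underline c<\varepsilon$.

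Fix $n$, and take $Q\in\mathcal H$ with $\theta_n(Q)\le\inf_{\mathcal H}\theta_n+\gamma/(2n^2)$. For $\varphi=\psi_{n,Q}-\E_Q(\psi_{n,Q}\mid Y)$, the law $(1-\gamma\varphi)Q$ is again in $\mathcal H$. So (\ref{desc}) forces $\|\varphi\|_2\le1/n$. Approximate $Q$ in total variation by $P_n\in\cS\cap\cD_{p,v}$, so closely that $\theta_n$ and $\|\varphi\|_2$ change by at most $1/n$. Then (\ref{red}) gives the claim with $c=\underline c$. \done

\pf{Proof of Corollary \ref{cor}}

In both settings $h$ is continuous at $P^m$-almost every point when $P\in\cM$. Hence $\theta$ is weakly continuous on $\cM$, and so is
\[
\sigma^2=m^2\big\{\E\,h(Z_1,\dots,Z_m)h(Z_1,Z_{m+1},\dots,Z_{2m-1})-\theta^2\big\}.
\]
For continuous kernels, $\cM$ is compact. For rank kernels, transforming the numerical marginals to uniform ones leaves $\theta$ and $\sigma$ unchanged and maps $\cM$ onto a compact subset of itself. Also, $\cS$ is weakly dense in $\cM$. These facts give the description of $\Sigma$ and its compactness.

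For C1 and C2, pass to a subsequence along which $P_j$, transformed in the rank case, converges to some $P\in\cM$. If $\kappa(P_j)\to0$, the distribution function of $P$ factorizes, so $\theta(P_j)\to\theta(P)=0$. If $\theta(P_j)\to0$, then $P$ is independent, which proves C2 for continuous kernels. In the rank case the limit has continuous numerical marginals, so the joint distribution function minus the product of the marginal ones tends to zero uniformly. This property is unaffected by the transformation. Thus every weak limit of the original laws is independent, and C2 follows. Theorem \ref{main}(a) now applies.

For a continuous kernel, let $M(t)$ be the maximum of $\theta$ over the laws with $X\in[0,t]^d$. These are the laws of $(tX,Y)$, so $M$ is continuous by the uniform continuity of $h$. We have $M(0)=0$ and $M(1)=\max\theta$. Reweighting respects the constraint, so every maximizer is degenerate. \done

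\pf{Proof of Theorem \ref{wilks}}

(a) By the compactness just established, $\sigma$ is bounded away from zero on $\{\theta\in J\}$. By (\ref{pseudo}) and Hoeffding's decomposition, the $V_i$ are bounded and, uniformly in $P$,
\[
\E\{V_i-\psi_P(Z_i)\}^2=O(1/n),\qquad\E\Big\{\sum_iV_i-\sum_i\psi_P(Z_i)\Big\}^2=O(1).
\]
Along any sequence of laws in $\{\theta\in J\}$, apply (\ref{quad}) to $V_i/(\sigma\sqrt n)$, together with Lindeberg's theorem and the law of large numbers.

(b) Let $P\in\cM$ be degenerate with $\theta(P)=c$. It suffices to find laws $Q_n\in\cM$ with the stated properties. Indeed, for fixed $n$ the map $Q\mapsto Q(\ell_n>x)$ is weakly lower semicontinuous on $\cM$, by (\ref{dual}) and the portmanteau theorem. So $Q_n$ can be replaced by a nearby law in $\cS$.

Suppose first that $h=c$ almost surely under $P^m$. By consistency there is $Q\in\cM$ with $\theta(Q)\ne c$. Put $Q_n=(1-n^{-2})P+n^{-2}Q$. Along this segment $\theta$ is a nonconstant polynomial, so $\theta(Q_n)\ne c$ for large $n$. With probability tending to one, all pseudo-values equal $c$, and then $\ell_n=\infty$.

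Otherwise, put $h_j(z_1,\dots,z_j)=\E_Ph(z_1,\dots,z_j,Z_{j+1},\dots,Z_m)-c$. Let $k$ be the least index for which $h_k$ is not almost surely zero. Then $k\ge2$, and under $P$,
\begin{equation}\label{mom}
\E(U_n-c)^4=O(n^{-2k}),\qquad\E(A_1-c)^4=O(n^{-2(k-1)}).
\end{equation}
To see this, note that a product of four terms $h-c$ has mean zero unless each index set shares at least $k$ indices with the other three. This leaves at most $4m-2k$ distinct indices. For $A_1$, apply the same count to the indices other than $1$, of which each set must share at least $k-1$.

Let $v_i=n^{k/2-1}(\hat V_i-c)$. By (\ref{pseudo}) and (\ref{mom}), $\E(\sum v_i)^2$ and $\E\sum v_i^2$ are bounded, and $\E\sum v_i^4=O(1/n)$. So for some $M\ge1$ and all large $n$, the event
\[
\Omega_n=\Big\{\Big|\sum v_i\Big|\le M,\ \sum v_i^2\le M,\ \max|v_i|\le n^{-1/8}\Big\}
\]
has $P^n$-probability at least $1/2$.

The function $h_k$ is symmetric, nonzero, and integrates to zero in each variable. By polarization there is a bounded $\varphi$, with mean zero and variance one, such that $\beta=\binom mk\int h_k\,\varphi^{\otimes k}dP^k\ne0$. Choose $s>0$ with $|\beta|s^k=3M\sqrt x$, and put $Q_n=(1+s\varphi/\sqrt n)P$. Then
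\[
b_n:=n^{k/2}\{\theta(Q_n)-c\}\to\beta s^k .
\]
The rescaled pseudo-values, centered at $\theta(Q_n)$, are $v_i-b_n/n$. Taking $t=-\mathrm{sgn}(\beta)\sqrt x$ in (\ref{low}) shows that on $\Omega_n$, for large $n$,
\[
\ell_n\ge2\sqrt x\,(3M\sqrt x-M)-2Mx-o(1)>x .
\]
By the Cauchy--Schwarz inequality,
\[
Q_n^n(\Omega_n)\ge P^n(\Omega_n)^2\Big(\int\frac{dP}{1+s\varphi/\sqrt n}\Big)^{-n}\ge\tfrac14e^{-s^2}-o(1).
\]
Finally, $s^2$ is a constant multiple of $x^{1/k}$, and $x^{1/k}\le\sqrt x$. \done

\pf{Proof of Theorem \ref{rank}}

\emph{Step 1: the degenerate copulas.} Cut the horizontal unit interval into pieces of lengths $w_1,\dots,w_N\ge0$. Cut the vertical one into pieces of the same lengths in a permuted order. Spread mass $w_i$ uniformly on the increasing diagonal of the $i$th resulting square. We call this copula an $N$-shuffle.

The $N$-shuffles form a compact set that does not contain $\Pi$. Let $P_N$ minimize $\theta$ on this set, and put $c_N=\theta(P_N)>0$. A reweighting of an $N$-shuffle again has an $N$-shuffle as its copula. So $P_N$ minimizes $\theta$ among its own reweightings. The first- and second-order terms in (\ref{exp}) show that $P_N$ is degenerate and that $g_{P_N}$ is positive semidefinite. The same holds for $\Pi$.

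There are $k^2$-shuffles with mass $k^{-2}$ in every cell of the regular $k\times k$ grid, and they converge to $\Pi$. Hence $c_N\downarrow0$. Compactness and consistency then give $P_N\to\Pi$.

\emph{Step 2: the eigenvalues.} Under $P_N$, the rank pattern of a sample is determined by the number of points on each segment. So $g_{P_N}$ is constant on each product of two segments. It has rank at most $N$ and trace at most $\Gamma=m^2\sup|h|$, whence $\lambda_k(P_N)\le\Gamma/k$. For integers $q\ge2$,
\[
\sum_k\lambda_k(P)^q=\E_P\,g_P(Z_1,Z_2)g_P(Z_2,Z_3)\cdots g_P(Z_q,Z_1).
\]
The right side is a polynomial in means of rank kernels, so it is weakly continuous. The sequences $\lambda(P_N)$ are relatively compact in $\ell^2$, and each limit point has the same power sums as $\lambda(\Pi)$. These power sums determine a nonnegative decreasing sequence. Thus $\lambda(P_N)\to\lambda(\Pi)$ in $\ell^2$.

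\emph{Step 3: the limit laws.} Let $P$ be degenerate with $g=g_P\ne0$. Apply Hoeffding's decomposition to $A_i$, conditionally on $Z_i$, and to $U_n$. With (\ref{pseudo}), this gives
\[
V_i=\frac2{n-1}\sum_{j:j\ne i}g(Z_i,Z_j)+r_i,\qquad\sum_iV_i=\frac1{n-1}\sum_{i\ne j}g(Z_i,Z_j)+o_p(1),
\]
where $\E r_i^2=O(n^{-2})$. The main term of $V_i$ has fourth moment $O(n^{-2})$, so $\max|V_i|=o_p(1)$.

Replace $g$ by a partial sum $g'=\sum_{k\le q}\lambda_ke_k\otimes e_k$ of its spectral expansion. This changes the double sum, and the vector of main terms in Euclidean norm, by at most $C\|g-g'\|_2$ in $L^2$. For $g'$, apply the central limit theorem to $n^{-1/2}\sum_ie_k(Z_i)$ and the law of large numbers to $e_ke_l$. Letting $q\to\infty$ yields
\[
\Big(\sum V_i,\ \sum V_i^2\Big)\dto\Big(\sum\lambda_k(\xi_k^2-1),\ 4\sum\lambda_k^2\xi_k^2\Big).
\]
Now (\ref{quad}) gives the limit of $\ell_n$. Suppose that exactly $q$ eigenvalues are positive, with $1\le q<\infty$. For a small $c>0$ and all $x\ge1$, we have $\Lambda>x$ whenever $0<\xi_1^2+\dots+\xi_q^2\le c/x$. So $P(\Lambda>x)\ge c'x^{-q/2}$, and (a) is proved.

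\emph{Step 4: the gaps.} Let $N\ge2$, and remove the lightest segment of $P_N$, whose mass is $w\le1/N$. After normalization this is a reweighting with $\|\varphi\|_1=2w$, and its copula is an $(N-1)$-shuffle. Since $P_N$ is degenerate, (\ref{exp}) gives
\begin{equation}\label{gap}
0\le c_{N-1}-c_N\le C/N^2 .
\end{equation}

We bound $c_N$ from below by Roth's method. Choose $k$ with $64N\le2^k<128N$. For $i+j=k$ with $i,j\ge3$, consider the $2^k$ open dyadic rectangles of size $2^{-i}\times2^{-j}$. A segment of mass $w$ meets at most $w2^i+w2^j+3$ of them. In total at most $2^i+2^j+3N<2^{k-1}$ are met, so at least half are empty.

Let $\chi$ be the product Haar function, with values $\pm1$, of an empty rectangle. For $(x,y)$ outside that rectangle, $\iint\mathbf 1\{x\le u,y\le v\}\chi(u,v)\,du\,dv=0$. Hence
\[
\Big|\iint\{H(u,v)-uv\}\chi\,du\,dv\Big|=\Big|\iint uv\,\chi\,du\,dv\Big|=\frac{2^{-2k}}{16}.
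\]
The Haar functions of all $k-5$ shapes are orthogonal and have squared norm $2^{-k}$. Bessel's inequality gives $R(P_N)\ge(k-5)2^{-2k}/512$, so
\begin{equation}\label{roth}
c_N\ge c\log(2N)/N^2 .
\end{equation}

Given a small $r$, choose $N$ with $c_N<r\le c_{N-1}$. By (\ref{roth}), $N\ge c'r^{-1/2}$, and therefore $N^{-2}\le C'r/\log(1/r)$. By (\ref{gap}), the critical level $c_{N-1}$ lies in the required interval. \done

\pf{Proof of Theorem \ref{pos}}

We use the following fact. Suppose that the rectangular increments of $\Psi$ are the integrals of a function $\Psi_{xy}\in L^1$, and that $\Psi(x,y)=f_1(x)+f_2(y)$ almost everywhere on a set $S$. Then $\Psi_{xy}=0$ almost everywhere on $S$.

To prove it, discard the exceptional null set and take a small square centered at a density point of $S$ that is also a Lebesgue point of $\Psi_{xy}$. Choose two abscissae and two ordinates uniformly from the outer thirds of its sides. With probability close to one, all four resulting corners lie in $S$. The integral of $\Psi_{xy}$ then vanishes on a rectangle that fills at least one ninth of the square. Shrinking the square proves the fact.

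Pass to the copula, which has a density $c$, and put $S=\{c>0\}$. The condition on the sections is preserved by the monotone marginal transformations. Let $\delta(x,y)=H(x,y)-xy$. It is Lipschitz, and $\delta_{xy}=c-1$. Differentiating $D$ and $R$ shows that, up to a sum of functions of one variable, $\psi_P$ equals
\[
\Psi(x,y)=a\,\delta^2(x,y)+2\int_x^1\!\!\int_y^1\delta\,(ac+b)\,dv\,du .
\]
The rectangular increments of $\delta^2$ have density $2\delta_x\delta_y+2\delta(c-1)$, as is seen by approximating $c$ in $L^1$ by smooth functions. If $\sigma(P)=0$, the fact gives
\begin{equation}\label{pde}
a\{\delta_x\delta_y+2\delta(c-1)\}+(a+b)\delta=0\qquad\text{a.e. on }S .
\end{equation}

If $a=0$, then $\delta=0$ almost everywhere on $S$. A second use of the fact gives $c=1$ there. As $c$ integrates to one, $P$ is independent.

Let $a>0$, fix $x$ outside a null set, and put $\eta(y)=\delta_x(x,y)=\int_0^y\{c(x,v)-1\}dv$. Then $\eta(0)=\eta(1)=0$. The gradient of a Lipschitz function vanishes almost everywhere on its zero set, so $\eta(y)=0$ for almost every $y$ with $\delta(x,y)=0$. By (\ref{pde}), almost everywhere on the section $S_x$,
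\[
\frac{d}{dy}\big(\eta^2|\delta|\big)=-(1+b/a)\,\eta\,|\delta| .
\]

Suppose that $y_0$ is the left endpoint of a component of $\{\eta>0\}$. Since $\eta'=-1$ off $S_x$, the set $S_x$ has positive measure in every right neighborhood of $y_0$. Being a finite union of intervals, it contains such a neighborhood, up to a null set, on which $\eta>0$. There $\eta^2|\delta|$ starts from zero and does not increase. So $\delta=0$ while $\eta>0$, which is impossible. The same argument at a right endpoint excludes components of $\{\eta<0\}$. Thus $\delta_x=0$ almost everywhere, and $P$ is again independent.

Therefore $\sigma(P)>0$, and the chi-square limit follows as in the proof of Theorem \ref{wilks}(a). \done

\pf{Proof of Theorem \ref{gini}}

(a) Under $P_r$ we have $\E|X|=r$ and
\[
\Delta_1=\Delta_2=\frac{2r(1-r)}{1+r},\qquad\Delta=\frac{\Delta_1}2+r=\frac{2r}{1+r},
\]
so $\rho_g=r$. Put $u(x)=\int|x-x'|\,dF(x')$, and define $u_k$ from $F_k$ in the same way. The influence function of $W=(1-r)\Delta-\sum_kp_k\Delta_k$ at $(x,k)$ is
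\[
2(1-r)\{u(x)-\Delta\}-2\{u_k(x)-\Delta_k\}-\Big(\Delta_k-\sum_lp_l\Delta_l\Big).
\]
On class $k$, the pair $(u,u_k)$ equals $(1,1-r)$ when $|x|=1$, and $(r,r(1-r))$ when $|x|=r^2$. So the influence function vanishes at all four atoms, and $P_r$ is degenerate.

Let $\zeta_n$ be $\sqrt n$ times the centered vector of the four cell frequencies. Its limit is a three-dimensional normal law. The plug-in estimator of $W$ is a smooth function of the frequencies, with zero value and zero gradient along the simplex at $P_r$. Passing from $V$-statistics to $U$-statistics adds $(1-r)\Delta-\Delta_1-\Delta_2+o_p(1)=-\Delta_1+o_p(1)$ to $n$ times this estimator. A $U$-statistic is the average of its leave-one-out values, so the pseudo-values $V_i$ of $W_n(r)$ sum to $nW_n(r)$. Hence
\begin{equation}\label{g1}
\Big|\sum_iV_i+\Delta_1\Big|\le C|\zeta_n|^2+o_p(1).
\end{equation}
For an observation in class $k$, with hats denoting plug-in estimators,
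\[
V_i=2(1-r)\{\hat u(X_i)-\hat\Delta\}-2\{\hat u_k(X_i)-\hat\Delta_k\}+O_p(1/n)
\]
uniformly in $i$. In each cell the main term is a smooth function of the frequencies that vanishes at $P_r$. Therefore
\begin{equation}\label{g2}
\max_i|V_i|=O_p(n^{-1/2}),\qquad\sum_iV_i^2\le C|\zeta_n|^2+o_p(1).
\end{equation}
For $x\ge1$, taking $t=-2x/\Delta_1$ in (\ref{low}) gives $\ell_n\ge4x-C'x^2|\zeta_n|^2-o_p(1)$. The event $\{|\zeta_n|^2\le1/(C'x)\}$ has limiting probability at least $c_rx^{-3/2}$.

(b) Let $M_n=\sqrt{\log n}$ and $\varepsilon_n=1/(n\sqrt{M_n})$. Form $Q_n$ by mixing $P_r$ with mass $\varepsilon_n$ at $X=M_n$ in the positive class. Then $\E_{Q_n}e^{X^2}\le e+o(1)$. Both $\Delta$ and $\sum_kp_k\Delta_k$ increase by $2\varepsilon_nM_n(1+o(1))$, so
\[
b_n:=r-\rho_g(Q_n)\sim\frac{2r}{\Delta}\,\frac{\sqrt{M_n}}n .
\]
Since $n\varepsilon_n\to0$, we may compute limiting probabilities as if the sample came from $P_r$.

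Changing the hypothesized value from $r$ to $r-b_n$ changes the pseudo-values by $O(b_n)$, uniformly in $i$. It adds $nb_nU_n$ to their sum, and this tends to infinity in probability. By (\ref{g1}) and (\ref{g2}), the new pseudo-values have a divergent sum, a sum of squares that is $O_p(1)$, and a maximum modulus that is $o_p(1)$. Then (\ref{low}) with $t=1$ gives $\ell_n\to\infty$ in probability. The additional pseudo-value of the adjusted method is $O_p(b_n\log n)=o_p(1)$, so the same argument applies to it.

The plug-in estimator of $\rho_g$ also has zero gradient at $P_r$. It therefore equals $r+O_p(1/n)$, and deleting one observation changes it by $O_p(n^{-3/2})$, uniformly in the observation. So the endpoints of the JV interval are $r+O_p(1/n)$, and the interval misses $r-b_n$ with probability tending to one.

Finally, add independent normal noise to $X$. For fixed $n$, the three noncoverage events are open in the data and the hypothesized value, apart from samples of vanishing probability that have fewer than three points in a class. Also, $\rho_g$ and $\E e^{X^2}$ are continuous in the noise variance at zero. A sufficiently small variance for each $n$ preserves all the conclusions. \done

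\pf{Proof of Theorem \ref{rankgini}}

Let $\delta=F_1-F_2$. Since $\int\delta^2d\delta=0$, we have $\omega=\int\delta^2dF_1=\int\delta^2dF_2$. Thus $\omega$ does not depend on $p_1$, and it is positive under dependence. Reweighting can vary $p_1$, $F_1$ and $F_2$ separately. So for either measure, a dependent law is degenerate if and only if $p_1=1/2$ and
\[
I_1(x)=\int_{-\infty}^x\delta\,dF_2,\qquad I_2(x)=\int_{-\infty}^x\delta\,dF_1
\]
are constant on the closed supports $S_1$ of $F_1$ and $S_2$ of $F_2$, respectively.

Assume these conditions and take $X$ uniform on $[0,1]$. Then $S_1\cup S_2=[0,1]$, so $E=S_1\cap S_2$ is nonempty. Since $I_2-I_1=\delta^2/2$, the function $|\delta|$ equals a constant $a$ on $E$. On each component of $[0,1]\setminus E$ only one class occurs, and $\delta$ is linear with slope $\pm2$. Also $\delta(0)=\delta(1)=0$.

If $a=0$, then $\delta$ vanishes at both ends of each component. So there are no components and $\delta\equiv0$, which is excluded. Hence $a>0$. The two outer components have length $a/2$ and the inner ones have length $a$, so there are finitely many. The set $E$ contains no interval, since on such an interval $I_1+I_2$ would be constant and would also have derivative $2\delta=\pm2a$. So $E$ consists of finitely many points, say $j$, and adding the lengths gives $a=1/j$. The label switches exactly at the points $(2i-1)/(2j)$, which are the zeros of $\cos(j\pi x)$.

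Conversely, for these labels $p_1=1/2$. Each $I_k$ is constant on the intervals of class $k$, and its increment over an inner interval of the other class is zero. So the law is degenerate. Here $|\delta(X)|$ is uniform on $[0,1/j]$, which gives $\omega=1/(3j^2)$ and the stated values. The description of $\Sigma$ follows from Corollary \ref{cor}. \done

\end{document}
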